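# Softening multilevel problems: generic uniqueness of pure equilibrium outcomes in smooth games stops at four levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pure subgame perfect equilibria of Stackelberg games in which $N$ players move once each, in turn, in fixed compact manifolds. For $N\le4$ and $1\le r\le\infty$, we prove that a Baire-generic game of class $C^r$ has a unique equilibrium outcome. For every $N\ge5$ this is false: when the strategy sets are intervals, the leader's best and worst equilibrium values differ on a nonempty $C^1$-open set of games. In the uniform topology, uniqueness is generic for every $N$.

The same threshold limits the two-scale Gibbs method of Carlier and Mallozzi, when the temperatures vanish successively from the last player to the first. For $N\le4$, vanishing secondary terms, which depend on the solution, make nested Gibbs measures converge to any given optimistic solution. In our examples with $N\ge5$ and uniform reference measures, no $C^1$-small terms do so.

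**Keywords:** multilevel optimization, Stackelberg games, Gibbs measures, subgame perfect equilibria, generic uniqueness.

**MS Classification:** 91A65, 91A18, 90C31, 60B10.

## 1 Introduction

In a multilevel problem, several players act one after another, and each minimizes her cost while anticipating the later moves. When the strategy sets are finite, generic costs have no ties and backward induction produces a single outcome. With a continuum of strategies, equilibria in pure strategies still exist, by results of Harris [5] and Hellwig and Leininger [6]. Ties, however, can no longer be perturbed away, because a player often does best by pushing a successor exactly to indifference. One is thus led to distinguish the leader's optimistic and pessimistic values, and to ask whether they agree for most games.

For two levels, positive answers are known in several settings. Von Stengel and Zamir [14] treat commitment to mixed strategies in generic bimatrix games. Kenderov and Lucchetti [9] prove generic well-posedness of sup-inf problems. Bressan and Jiang [2] obtain generic uniqueness and stability for smooth costs and a one-dimensional leader. Jongen and Shikhman [8] describe the generic feasible set in that dimension and explain the difficulties of going higher. For longer games, Norman [13] exhibits a finite-horizon bargaining model with a continuum of equilibrium outcomes, but this multiplicity disappears for generic discount factors. We know of no earlier generic uniqueness theorem for general smooth games with three or more levels, and of no example in which multiple pure outcomes survive all small smooth perturbations.

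We settle the question: for smooth games, generic uniqueness holds up to four levels and fails from five on. From six levels on, there is even an open set of games in which *every* choice of the first $N-5$ moves occurs in equilibrium.

Our starting point is the softening method of Carlier and Mallozzi [3]. They replace a follower with cost $\psi$ by a Gibbs measure with potential $\psi\pm\delta\varphi$, where $\varphi$ is the leader's cost, and the vanishing secondary term breaks the ties. At zero temperature this device goes back to Molodtsov [12], see also [10]. We ask which equilibria of a longer game can be singled out by such terms. The answer is all of them for three players, but not for four. A leader placed in front then gives the threshold above, and we also learn how far the Gibbs method extends.

Section 2 fixes the framework and states the results. Section 3 deals with nested Gibbs measures, and section 4 constructs the secondary terms. The positive results are deduced in section 5 and the five-level games are built in section 6. Section 7 shows why we separate the temperatures and restrict to pure strategies.

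## 2 Setting

Let $N\ge2$. The strategy sets $X_1,\dots,X_N$ are nonempty compact smooth submanifolds of Euclidean spaces, possibly with boundary or corners. Finite sets are allowed. We put $X=X_1\times\dots\times X_N\subset\mathbb R^d$.

A game is a list of costs $u=(u_1,\dots,u_N)\in C^r(X)^N$, where $r\in\{0,1,\dots,\infty\}$. This space is completely metrizable, and a property is *generic* if it holds on a countable intersection of dense open sets. A *cutoff* is a smooth function with values in $[0,1]$.

For a history $h=(x_1,\dots,x_{k-1})$, the set $E_k(h)\subset X$ of equilibrium outcomes after $h$ is defined backwards. We start from $E_{N+1}(x)=\{x\}$ and set

$$G_k(h):=\bigcup_{y\in X_k}E_{k+1}(h,y),\qquad p_k(h):=\inf_{y\in X_k}\ \max_{E_{k+1}(h,y)}u_k,\tag{2.1}$$

$$E_k(h):=\{x\in G_k(h):\ u_k(x)\le p_k(h)\}.\tag{2.2}$$

Thus each deviation of player $k$ can be answered by an equilibrium continuation which does not benefit her. This is the usual description of the outcomes of pure subgame perfect equilibria [5]. We write $E(u):=E_1$. The next lemma is classical (see [1, 5, 6]), and we include its short proof.

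**Lemma 2.1.**

1. *The sets $E_k(h)$ are nonempty, and $(u,h)\mapsto E_k(h)$ has a closed graph for uniform convergence of $u$. In particular, for $U$ open, the conditions $E_k(h)\subset U$ and $G_k(h)\subset U$ are open in $(u,h)$.*
2. *If a compact set $K\subset G_k(h)$ meets every $E_{k+1}(h,y)$, then the minimizers of $u_k$ on $K$ belong to $E_k(h)$.*
3. *The maximum of $u_k$ on $E_k(h)$ is $p_k(h)$.*

*Proof.* Assume the first statement for $k+1$. Then $G_k$ has a closed graph and $p_k$ is upper semicontinuous in $(u,h)$, so $E_k$ has a closed graph. The second statement follows from $\min_Ku_k\le p_k(h)$, and $K=G_k(h)$ gives nonemptiness. For the third, take a minimizing sequence in (2.1) and a cluster point of the corresponding maximizers. □

The leader's optimistic and pessimistic functions are

$$\varphi_*(x_1):=\min_{E_2(x_1)}u_1,\qquad \varphi^*(x_1):=\max_{E_2(x_1)}u_1.\tag{2.3}$$

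For $N=2$ they are those of [3]. By Lemma 2.1, $v_*:=\min\varphi_*$ and $v^*:=\inf\varphi^*$ are the least and greatest values of $u_1$ on $E(u)$. An *optimistic solution* is a point of $E(u)$ where $u_1=v_*$.

**Theorem 2.2.**

1. *Let $N\le4$ or $r=0$. For generic $u\in C^r(X)^N$, the set $E(u)$ is a single point. Moreover, for generic $(u_2,\dots,u_N)\in C^r(X)^{N-1}$ and every continuous $u_1$, the lower semicontinuous envelope of $\varphi^*$ is $\varphi_*$, so that $v_*=v^*$.*
2. *Let $N\ge5$ and $X=[0,1]^N$. There is a nonempty open set $\mathcal U\subset C^1(X)^N$ on which $v^*\ge v_*+\frac12$. For $N\ge6$ and $u\in\mathcal U$, the projection of $E(u)$ on the first $N-5$ coordinates is all of $[0,1]^{N-5}$.*

The set $\mathcal U$ contains polynomial games. Hence, for games on intervals, uniqueness is generic in $C^r$ if and only if $r=0$ or $N\le4$.

To soften a game, we fix probability measures $\nu_k$ with full support in $X_k$ and inverse temperatures $\lambda=(\lambda_1,\dots,\lambda_N)$. Let $\mu_{N+1}(\cdot|x)$ be the Dirac mass at $x$, and define probability measures on $X$ by

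$$\mu_k(\cdot|h):=Z_k(h)\int_{X_k}\exp\Big(-\lambda_k\int_X u_k\,\mathrm d\mu_{k+1}(\cdot|h,y)\Big)\,\mu_{k+1}(\cdot|h,y)\,\nu_k(\mathrm dy),\tag{2.4}$$

with $Z_k(h)$ a normalizing constant. We write $\mu_u^\lambda:=\mu_1$. For finite games this is the agent logit equilibrium of McKelvey and Palfrey [11]. For $N=2$ and $u_2=\psi\pm\delta\varphi$, the kernel $\mu_2$ is the two-scale measure of [3]. The *ordered limit* is the weak limit obtained by letting first $\lambda_N\to\infty$, then $\lambda_{N-1}\to\infty$, and so on.

**Theorem 2.3.**

1. *Let $N\le4$ or $r=0$, and let $\omega$ be an optimistic solution of any game $u\in C^r(X)^N$. There are games $u^n\to u$ in $C^r$ such that the ordered limits of $\mu^\lambda_{u^n}$ exist and converge to the Dirac mass at $\omega$. If $N\le3$ or $r=0$, this holds for every $\omega\in E(u)$.*
2. *Let $N\ge5$ and let the $\nu_k$ be atomless. Every $u\in\mathcal U$ satisfies*
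$$\liminf_{\lambda_1\to\infty}\cdots\liminf_{\lambda_N\to\infty}\int_Xu_1\,\mathrm d\mu_u^\lambda\ge\frac34,\qquad v_*\le\frac14 .$$

Since $\mathcal U$ is open, secondary terms which vanish in $C^1$ cannot close this gap.

## 3 On nested Gibbs measures

We first show that, for any number of levels, the ordered limit typically picks out one pure equilibrium outcome.

**Proposition 3.1.** *Let $u\in C(X)^N$. For almost every $\xi\in(\mathbb R^d)^N$, the game $u^\xi$ with costs $u_k(x)+\xi_k\cdot x$ has an ordered limit, which is the Dirac mass at a point of $E(u^\xi)$.*

*Proof.* We equip histories with the product of the $\nu_j$. We prove backwards that, for almost every $(\xi,h)$, the ordered limit of $\mu_k(\cdot|h)$ is the Dirac mass at some $s_k(h)\in E_k(h)$, which is a measurable function of $(\xi_k,\dots,\xi_N,h)$. This is trivial for $k=N+1$.

Assume it for $k+1$, and let $m_h$ be the image of $\nu_k$ under $y\mapsto s_{k+1}(h,y)$. For almost every $(\xi,h)$, dominated convergence in (2.4) shows that the successive limits $\lambda_N,\dots,\lambda_{k+1}\to\infty$ turn $\mu_k(\cdot|h)$ into the probability measure proportional to $e^{-\lambda_ku_k^\xi}m_h$. By Laplace's principle ([7], [3, Corollary 3.2]), its cluster points as $\lambda_k\to\infty$ are carried by the minimizers of $u_k^\xi$ on $K_h:=\operatorname{spt}m_h$.

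The compact set $K_h$ lies in $G_k(h)$, and it projects onto $X_k$ because $\nu_k$ has full support. These minimizers therefore belong to $E_k(h)$, by Lemma 2.1.

Finally, $K_h$ does not depend on $\xi_k$. The function $\min_{K_h}u_k^\xi$ is measurable in $(\xi,h)$, being an essential infimum over $y$, and it is concave in $\xi_k$. By Fubini's theorem, it is differentiable in $\xi_k$ for almost every $(\xi,h)$. At such points every minimizer equals the gradient, which defines $s_k(h)$. □

## 4 Choosing the secondary terms

We call $\omega\in E(u)$ *selectable in $C^r$* if, for every open neighbourhood $U$ of $\omega$, there are games $u'$ arbitrarily close to $u$ in $C^r$ with $E(u')\subset U$.

All our perturbations of the last player rest on the following comparison.

**Lemma 4.1.** *Let $\delta>0$, let $z$ minimize $\psi$ and let $z'$ minimize $\psi+\delta\theta$. Then $\theta(z')\le\theta(z)$. In case of equality, both points minimize both functions.*

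*Proof.* We have $0\le\psi(z')-\psi(z)\le\delta(\theta(z)-\theta(z'))$. □

We fix a smooth nonincreasing function $\kappa$ which is positive on $(-\infty,0)$ and zero on $[0,\infty)$.

### 4.1 Two players

**Lemma 4.2.** *Every equilibrium outcome of a two-player game of class $C^r$ is selectable in $C^r$.*

*Proof.* Let the players choose $y$ and $z$, with costs $g$ and $\psi$. Let $\omega=(\bar y,\bar z)\in U$ be the outcome, and normalize $g(\omega)=0$. Take a cutoff $\chi_0$ supported in $U$ and equal to $1$ near $\omega$. Given $\varepsilon>0$, take a cutoff $\chi$ with $\chi(\omega)=1$, supported in $\{\chi_0=1,\ g<\varepsilon\}$. Set

$$g':=g-\varepsilon\chi_0,\qquad \psi':=\psi+\delta\theta,\qquad\theta:=\kappa(g)-\chi .$$

Since $\theta(\omega)=-1$, Lemma 4.1 shows that all new best replies to $\bar y$ have $\chi>0$, hence $g'<0$. So $g'<0$ at every new equilibrium outcome.

Since $\omega$ is an equilibrium outcome, every $y$ has an old best reply with $g\ge0$, hence with $\theta\le0$. Thus $\theta\le0$ at all new best replies. Outside $U$ this means $g'=g\ge0$, so the new equilibrium outcomes lie in $U$. It remains to take $\varepsilon$, and then $\delta$, small. □

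### 4.2 Three players

With three players there is a conflict. To impose $\omega$ on the second player, we must remove the options she prefers. But these may be exactly the threats which keep the first player from deviating. Several successive scales resolve the conflict.

**Proposition 4.3.** *Every equilibrium outcome of a three-player game of class $C^r$ is selectable in $C^r$.*

*Proof.* Let the players choose $x,y,z$, with costs $f,g,\psi$. We write

$$S(x,y):=\operatorname{argmin}\psi(x,y,\cdot),\qquad\Sigma(x):=\{(x,y,z):\ z\in S(x,y)\},$$

$$p(x):=\inf_y\max_{z\in S(x,y)}g(x,y,z),\qquad F(x):=\{w\in\Sigma(x):\ g(w)\le p(x)\}.$$

Let $\omega=(\bar x,\bar y,\bar z)\in U$ be the outcome, with $f(\omega)=g(\omega)=0$. Then $\omega\in F(\bar x)$, and every $F(x)$ meets $\{f\ge0\}$.

Fix a cutoff $\chi_0$ supported in $U$ and equal to $1$ near $\omega$. Fix a small $\eta>0$ and an open neighbourhood $W$ of $\omega$ on which $\chi_0=1$ and $|f|<\eta$. We shall make arbitrarily small changes in $g$ and $\psi$ so that

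$$F(\bar x)\subset W\qquad\text{and}\qquad f>-2\eta\ \text{ on }F(x)\text{ for every }x.\tag{4.1}$$

This is enough. Indeed, the cost $f-3\eta\chi_0$ is then less than $-2\eta$ on $F(\bar x)$ and greater than $-2\eta$ on every $F(x)\setminus U$, so all equilibrium outcomes lie in $U$.

In each step, primes refer to the perturbed game, which becomes the current game of the next step. The weight $\delta>0$ is chosen anew each time, as small as we wish. After each of the first four steps we shall have

$$F(x)\cap\{f\ge-\eta\}\ne\emptyset\quad\text{for every }x.\tag{4.2}$$

*Step 1: removing outcomes which the first two players both prefer to $\omega$.* Let $\sigma$ be a cutoff equal to $0$ on $\{f\ge0\}$ and to $1$ on $\{f\le-\eta\}$. Set

$$\psi':=\psi+\delta\theta,\qquad\theta:=\sigma\,\kappa(g)\ge0.$$

Best replies with $\theta=0$ remain best replies. At $\bar x$, every $y$ has a best reply with $g\ge0$, hence with $\theta=0$. Therefore $p'(\bar x)\ge0$ and $\omega\in F'(\bar x)$. By Lemma 4.1, $\theta$ vanishes on $\Sigma'(\bar x)$, so

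$$w\in\Sigma'(\bar x),\quad f(w)\le-\eta\quad\Longrightarrow\quad g(w)\ge0.\tag{4.3}$$

Let us check (4.2). If $p'(x)\ge p(x)$, a point of $F(x)$ with $f\ge0$ stays in $F'(x)$.

Otherwise, take a minimizing sequence $y_n$ for $p'(x)$ such that $g<p(x)$ at all new best replies to $(x,y_n)$. Above $(x,y_n)$, choose $w_n\in\Sigma(x)$ with $g(w_n)\ge p(x)$, and any $w_n'\in\Sigma'(x)$. Since $w_n\notin\Sigma'(x)$, Lemma 4.1 gives $\theta(w_n')<\theta(w_n)$. But $\kappa(g(w_n'))\ge\kappa(g(w_n))$, so $\sigma(w_n')<1$ and $f(w_n')>-\eta$. Any cluster point of $w_n'$ lies in $F'(x)\cap\{f\ge-\eta\}$.

*Step 2: rewarding the second player near $\omega$.* Let $\chi$ be a cutoff supported in $W$ with $\chi(\omega)=1$, and set $g':=g-\delta\chi$. Since $p-\delta\le p'\le p$, we still have $\omega\in F'(\bar x)$. Property (4.3) is unaffected.

If $p'(x)=p(x)$, then $F(x)\subset F'(x)$. Otherwise, take a minimizing sequence $y_n$ for $p'(x)$, and points $w_n\in\Sigma(x)$ above $(x,y_n)$ with $g(w_n)\ge p(x)$. For large $n$ we have $g'(w_n)<p(x)$, so $\chi(w_n)>0$. A cluster point lies in $F'(x)\cap W$, and (4.2) follows.

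In the new game $g(\omega)<0$. Fix $\gamma\in(g(\omega),0)$. By (4.3) and Lemma 2.1, there is an open neighbourhood $V$ of $\bar x$ such that, for all $\psi'$ close enough to $\psi$,

$$x\in V,\quad w\in\Sigma'(x),\quad g(w)\le\gamma\quad\Longrightarrow\quad f(w)>-\eta.\tag{4.4}$$

*Step 3: rewarding the third player near $\omega$.* Let now $\chi$ be a cutoff with $\chi(\omega)=1$, supported in $W\cap\{x\in V,\ g<\gamma\}$. Set $\psi':=\psi-\delta\chi$.

If $\chi$ vanishes on $\Sigma'(x)$, Lemma 4.1 gives $\Sigma'(x)=\Sigma(x)$, hence $F'(x)=F(x)$. Otherwise $x\in V$, and a minimizer of $g$ on $\Sigma'(x)$ has $g<\gamma$. This minimizer belongs to $F'(x)$ and satisfies $f>-\eta$ by (4.4). Thus (4.2) holds.

All new best replies to $(\bar x,\bar y)$ have $\chi=1$, so $p'(\bar x)<\gamma$. By (4.4),

$$F'(\bar x)\subset\{f>-\eta\}.\tag{4.5}$$

Moreover, $F'(\bar x)$ meets $W$. If $p'(\bar x)\ge p(\bar x)$, it contains $\omega$. Otherwise, along a minimizing sequence for $p'(\bar x)$, an old best reply is eventually lost at each term. By Lemma 4.1 the new best replies then have $\chi>0$, and we again take a cluster point.

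*Step 4: selecting in the subgame after $\bar x$.* By Lemma 2.1, inclusion (4.5) persists for $x$ in a neighbourhood $V'$ of $\bar x$ and under all small changes of $g$ and $\psi$. Apply Lemma 4.2 to the two-player game after $\bar x$ and to a point of $F(\bar x)\cap W$. Multiply the resulting perturbations by a fixed cutoff in $x$, supported in $V'$ and equal to $1$ at $\bar x$. We obtain $F'(\bar x)\subset W$. Property (4.2) holds in $V'$ by persistence, and nothing has changed outside $V'$.

*Step 5: enforcing the threats.* Let $\sigma:X\to[-1,1]$ be smooth, equal to $1$ on $\{f\ge-\eta\}$ and to $-1$ on $\{f\le-2\eta\}$. Take $M>\max g$ and set

$$\theta:=\sigma\,(g-M),\qquad g':=g+\delta\theta,\qquad\psi':=\psi+\delta\theta .$$

Note that $g-M\le\theta\le M-g$.

Fix $x$. By (4.2) there is $w=(x,y,z)\in F(x)$ with $\sigma(w)=1$. At any new best reply to $(x,y)$, Lemma 4.1 gives $\theta\le g(w)-M<0$. Hence $g\le g(w)$ there, and $g'<g(w)\le p(x)$. Thus $p'(x)<p(x)$.

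Now let $w'=(x,y',z')\in\Sigma'(x)$ satisfy $\sigma(w')=-1$. At every old best reply to $(x,y')$ we have

$$M-g\ge\theta\ge\theta(w')=M-g(w').$$

Therefore $p(x)\le g(w')<g'(w')$, and $w'\notin F'(x)$. This is the second half of (4.1). The first half persists for small $\delta$. □

### 4.3 Uniformly small terms

If only the uniform norm of the secondary terms has to be small, the number of players plays no role. The proof uses approximate equilibria, in the spirit of [1, 4].

**Proposition 4.4.** *For every $N$, every equilibrium outcome is selectable in $C^0$.*

*Proof.* Fix $\varepsilon>0$. Set $A_{N+1}:=X$ and

$$q_k(h):=\inf_{y\in X_k}\sup\{u_k(x):\ x\in A_{k+1}\text{ extends }(h,y)\},\qquad A_k:=A_{k+1}\cap\{u_k<q_k+\varepsilon\},$$

where functions of $h$ are viewed as functions on $X$. By backward induction, $q_k\ge p_k$ is lower semicontinuous, and $A_k$ is open and contains all the sets $E_k(h)$.

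We prove the following claim backwards. If $U\subset A_k$ is open and contains an extension of every history of length $k-1$, then $u_k,\dots,u_N$ can be changed by at most $\varepsilon$ so that $E_k(h)\subset U$ for all $h$. The case $k=N+1$ is trivial, and the case $k=1$ gives the proposition.

By compactness, some compact set $K\subset U$ still contains an extension of every $h$. The maximum of $u_k$ over these extensions is upper semicontinuous in $h$ and less than $q_k(h)+\varepsilon$. A partition of unity thus gives a continuous function $c(h)$ with $u_k<c$ on $K$ and $c<q_k+\varepsilon$.

Let $W$ be an open neighbourhood of $K$ with closure in $U\cap\{u_k<c\}$. Let $K'$ be the projection of $K$ on the first $k$ moves. The open set

$$U':=W\cup\{x\in A_{k+1}:\ (x_1,\dots,x_k)\notin K',\ u_k(x)>c-\varepsilon\}$$

lies in $A_{k+1}$ and contains an extension of every history of length $k$. We apply the claim for $k+1$ to $U'$. We also replace $u_k$ by $u_k-\varepsilon\chi$, where $\chi$ is a cutoff supported in $U$ and equal to $1$ on $W$.

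After a move into $K'$, all continuations lie in $W$ and cost player $k$ less than $c-\varepsilon$. Continuations outside $U$ cost her more than $c-\varepsilon$. The claim follows. □

## 5 Generic uniqueness and convergence

One more level can be gained if we only ask for the leader's best outcome.

**Proposition 5.1.** *If $N\le4$ or $r=0$, every optimistic solution is selectable in $C^r$.*

*Proof.* By section 4 we may assume $N=4$. Let $\omega\in U$ be an optimistic solution. Take a cutoff $\chi$ supported in $U$ and equal to $1$ near $\omega$. Given $\varepsilon>0$, let $W$ be an open neighbourhood of $\omega$ where $\chi=1$ and $u_1<v_*+\varepsilon$.

Apply Proposition 4.3 to the subgame after $\omega_1$, and extend the perturbations independently of $x_1$. We get $E_2(\omega_1)\subset W$. If the perturbations are small enough, we also have $u_1>v_*-\varepsilon$ on the new set $G_1$. The cost $u_1-2\varepsilon\chi$ is then less than $v_*-\varepsilon$ on $E_2(\omega_1)$ and greater than $v_*-\varepsilon$ on $G_1\setminus U$. So all equilibrium outcomes lie in $U$. □

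*Proof of Theorem 2.2, part 1.* The sets $\{u:\operatorname{diam}E(u)<1/n\}$ are open by Lemma 2.1 and dense by Proposition 5.1. This proves generic uniqueness.

For the second assertion, take $w$ in a countable dense subset of $X$ and a rational $\rho>0$. Consider the lists $(u_2,\dots,u_N)$ such that either $G_1$ misses the closed ball $\overline B(w,\rho)$, or some $E_2(x_1)$ is contained in the open ball $B(w,2\rho)$. They form an open set. It is dense by section 4, applied to a subgame with $N-1$ players. (For a single player, subtract from her cost a small multiple of a cutoff around the minimizer.)

On the intersection of these sets, every $\omega\in G_1$ is the Hausdorff limit of some sets $E_2(x_1^n)$. Then $x_1^n\to\omega_1$ and $\varphi^*(x_1^n)\to u_1(\omega)$ for every continuous $u_1$. The envelope of $\varphi^*$ is therefore at most $\varphi_*$. The reverse inequality holds because $\varphi_*$ is lower semicontinuous and $\varphi_*\le\varphi^*$. □

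*Proof of Theorem 2.3, part 1.* In each case $\omega$ is selectable, so there are games $u^n\to u$ with $E(u^n)\subset B(\omega,1/n)$. This inclusion is an open condition. We may thus add to $u^n$ a vanishing linear term for which Proposition 3.1 applies. □

## 6 The five-level case

The idea is to make two outcomes become available to the second player at the same value of $x_1$, and to make this coincidence survive perturbations. Beyond that value she takes the one she prefers. The other, which the leader wants, occurs only at that single value.

### 6.1 The games

After affine changes of variables, the strategies are

$$x_1\in[-1,1],\quad x_2\in[-2,2],\quad s=x_3\in[-4,4],\quad t=x_4\in[0,12],\quad x_5\in[0,1].$$

Choose four disjoint nondegenerate closed intervals $J_O,J_P,J_Q,J_R\subset(0,1)$. An outcome has *type* $i$ if $x_5\in J_i$. Let $(\chi_i)$ be a smooth partition of unity with $\chi_i=1$ on $J_i$. For $k\le4$ we set $u_k:=\sum_ic_{ki}\chi_i(x_5)$, with the following costs $c_{ki}$.

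| | $O$ | $P$ | $Q$ | $R$ |
|---|---|---|---|---|
| player 1 | 0 | 1 | 1 | 1 |
| player 2 | 1 | 2 | 0 | 3 |
| player 3 | 2 | 0 | 1 | 3 |
| player 4 | 3 | 1 | 2 | 0 |

The last cost is $u_5:=\rho(x_5)+\sum_i\chi_i(x_5)\ell_i$, where

$$\ell_O=0,\quad\ell_P=s+12-t,\quad\ell_Q=s-x_1+3x_2+2t,\quad\ell_R=2(s-x_1+x_2)+3t.\tag{6.1}$$

Here $\rho\ge0$ is smooth, vanishes at the midpoint of each $J_i$, and is at least $200$ outside these intervals.

Let $\mathcal U$ be the set of games $\tilde u$ such that each $\tilde u_k-u_k$, and each of its first partial derivatives, is less than $\varepsilon$ in absolute value. The number $\varepsilon\in(0,\frac14)$ is a small absolute constant. From now on we fix $\tilde u\in\mathcal U$.

The best replies of player 5 lie in the intervals $J_i$. Their types are the indices which minimize $\tilde\ell_i:=\min_{J_i}\tilde u_5$. Since

$$\tilde\ell_i-\ell_i=\min_{J_i}(\rho+\tilde u_5-u_5),$$

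this difference is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz in each of $x_1,x_2,s,t$. From (6.1), types $Q$ and $R$ can only be chosen when $t<6$, and type $P$ only when $t>6$.

For given $(x_1,x_2)$, define three values $a,b,c$ of $s$ by

$$\tilde\ell_R=\tilde\ell_Q\ \text{ at }(s,t)=(a,0),\qquad\tilde\ell_R=\tilde\ell_O\ \text{ at }(b,0),\qquad\tilde\ell_P=\tilde\ell_O\ \text{ at }(c,12).$$

The three differences are strictly increasing in $s$ and change sign, so these values are well defined. Up to errors whose size and Lipschitz constant are bounded by a constant times $\varepsilon$,

$$a=x_1+x_2,\qquad b=x_1-x_2,\qquad c=0.\tag{6.2}$$

### 6.2 The last three players

**Lemma 6.1.** *All the outcomes in $E_3(x_1,x_2)$ have*

- *type $P$ if $\min(a,b)<c$,*
- *type $Q$ if $c<a<b$,*
- *type $O$ if $c<b<a$.*

*Proof.* Given $s$, call a type *possible* if it minimizes $\tilde\ell_i$ for some $t$, and *enforceable* if it is the only minimizer for some $t$. The type of an outcome in $E_4(x_1,x_2,s)$ is possible. Since $\varepsilon<\frac12$, it is also at least as good for player 4 as every enforceable type.

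The functions $\tilde\ell_R-\tilde\ell_Q$ and $\tilde\ell_R-\tilde\ell_O$ increase strictly in both $s$ and $t$. Hence $R$ is enforceable for $s<\min(a,b)$ and impossible for $s>\min(a,b)$. Likewise, $\tilde\ell_P-\tilde\ell_O$ increases in $s$ and decreases in $t$. Hence $P$ is enforceable for $s<c$ and impossible for $s>c$.

If $a<b$, then $\tilde\ell_Q=\tilde\ell_R<\tilde\ell_O$ at $(a,0)$. So $Q$ is enforceable for all $s$ slightly larger than $a$.

If $b<a$, we claim that $Q$ is never possible. At $(b,0)$ we have $\tilde\ell_Q>\tilde\ell_R=\tilde\ell_O$. Suppose that $Q$ is optimal at $(b+\tau,t)$. Between these two points, $\tilde\ell_R-\tilde\ell_Q$ has increased strictly and $\tilde\ell_Q-\tilde\ell_O$ has decreased strictly. With $e:=2\varepsilon(|\tau|+t)$, this gives

$$\tau+t>-e,\qquad\tau+2t<e.$$

Thus $0\le t<2e$ and $|\tau|<3e$. So $|\tau|+t<10\varepsilon(|\tau|+t)$, which is absurd for $\varepsilon\le\frac1{10}$.

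We now turn to player 3. If $\min(a,b)<c$, every $s$ strictly between these numbers makes $R$ impossible and $P$ enforceable. She thus obtains $P$, her best type.

If $c<\min(a,b)$, type $P$ never occurs, because $R$ is enforceable whenever $P$ is possible. When $c<a<b$, every $s$ slightly larger than $a$ yields $Q$, her best remaining type. When $c<b<a$, type $Q$ never occurs either, and every $s>b$ yields $O$, which she prefers to $R$. □

In the plane of $(a-c,b-c)$, types $Q$ and $O$ therefore share one quadrant, and $P$ occupies the other three. Player 2 moves across this plane almost parallel to $(1,-1)$, so she gains access to $Q$ and $O$ at the same time.

### 6.3 The gap

*Proof of Theorem 2.2, part 2.* Let first $N=5$. By (6.2) and the contraction principle, there is a point $(\bar x_1,\bar x_2)$ near the origin where $a=b=c$. Both $a-c$ and $b-c$ increase strictly in $x_1$. In $x_2$, the former increases strictly and the latter decreases strictly.

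If $x_1<\bar x_1$, then $\min(a,b)<c$ for every $x_2$. So all outcomes in $E_2(x_1)$ have type $P$.

If $x_1>\bar x_1$, then $a-c$ and $b-c$ are positive at $x_2=\bar x_2$, while $a-c<0$ at $x_2=-2$. Just to the right of the zero of $a-c$, we have $c<a<b$. Player 2 can therefore secure her best type, and all outcomes in $E_2(x_1)$ have type $Q$.

Consider now $x_1=\bar x_1$. By closedness of the graph, $E_2(\bar x_1)$ contains an outcome of type $P$. It follows that $\varphi^*\ge1-\varepsilon$ everywhere, so $v^*\ge1-\varepsilon$.

On the other hand, (6.2) gives $c<b<a$ at $(\bar x_1+2\tau,\bar x_2+\tau)$ for small $\tau>0$. Letting $\tau\to0$, we find an outcome $\omega\in E_3(\bar x_1,\bar x_2)$ of type $O$. Every move $x_2\ne\bar x_2$ leads to type $P$, which is worse for player 2. Hence $\omega\in E_2(\bar x_1)$ and $v_*\le\varepsilon$.

For $N=n+5$, we put $n$ new players in front and give each of them the cost of player 1. We define $\mathcal U$ in the same way. After any $n$ initial moves, the remaining game is one of those just studied. In particular, it has an equilibrium outcome of type $O$ and one of another type.

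Apply part 2 of Lemma 2.1 backwards, with $K$ the set of outcomes in $G_k(h)$ whose type is not $O$. Every shorter history then also has an equilibrium continuation whose type is not $O$. Hence $p_k\ge1-\varepsilon$ for each new player. An equilibrium continuation of type $O$ costs each of them at most $\varepsilon$. It therefore belongs to $E(\tilde u)$, whatever the first $n$ moves are. We again have $v_*\le\varepsilon$ and $v^*\ge1-\varepsilon$. □

*Proof of Theorem 2.3, part 2.* We number the last five players as above, and fix any earlier moves. Say that a history *leads to* type $i$ if the conditional probability of $J_i$ has ordered lower limit $1$.

Let $k\in\{2,3,4\}$, and suppose that $(h,y)$ leads to some type for $\nu_k$-almost every $y$. Let $i$ be the best type for player $k$ among those reached on a set of positive measure, and let $m>0$ be that measure. Apply Fatou's lemma to the numerator and the normalizing integral in (2.4). After the limits in the later temperatures, the probability of missing $J_i$ is at most

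$$m^{-1}e^{-\lambda_k(1-2\varepsilon)}.$$

Hence $h$ leads to $i$.

The four functions (6.1) have distinct slopes in $t$. So for all but finitely many $t$, the minimizing type is unique, and the history leads to it by Laplace's principle. Every $(x_1,x_2,s)$ therefore leads to the best enforceable type for player 4.

In each case of Lemma 6.1, the proof showed that the stated type is reached on an interval of values of $s$, and that no type better for player 3 is reached. So $(x_1,x_2)$ leads to that type. For fixed $x_1$, these three cases cover all but finitely many $x_2$. Hence $x_1$ leads to $P$ when $x_1<\bar x_1$, and to $Q$ when $x_1>\bar x_1$.

The point $\bar x_1$ has measure zero. While the temperatures of player 1 and her predecessors are fixed, the joint law of their moves has a bounded density. The probability of $J_P\cup J_Q$ thus has ordered lower limit $1$. On this set the leader's cost is at least $1-\varepsilon$, whereas $v_*\le\varepsilon$. □

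*Remark 6.2.* For $r\ge1$, Proposition 4.3 does not extend to four players. Otherwise the arguments of section 5 would give generic uniqueness for five.

## 7 Examples and remarks

### 7.1 A case where the temperatures must be separated

One might prefer to give all players the same temperature. With three levels this already fails on an open set of games, because the leader can tune the probabilities with which the last player breaks a tie.

*Example 7.1.* Let $x_1\in[-1,1]$ and $x_2,x_3\in[0,1]$, with uniform reference measures. Build $u_3$ as in section 6.1, with two types and with $\ell_O=0$, $\ell_P=x_2-x_1$. Set

$$u_1:=x_2+\chi_P(x_3),\qquad u_2:=3\chi_O(x_3)-x_2,$$

and consider any game which is $\varepsilon$-close to this one in $C^1$, with $\varepsilon$ small.

Player 2 can secure the cost $2+\varepsilon$ by choosing $x_2=1$. So an outcome of type $O$ in $G_1$ has $x_2\ge1-2\varepsilon$. The leader's cost is therefore at least $1-3\varepsilon$ on $G_1$.

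Now take $\lambda_1=\lambda_2=\lambda_3=\lambda\to\infty$. The last player chooses $J_O\cup J_P$ with probability tending uniformly to $1$. Let $q(x_1,x_2)$ be the conditional probability of $J_O$ given this event. Then

$$\log\frac q{1-q}=\lambda\,(x_2-x_1+e_\lambda),$$

where $|e_\lambda|\le2\varepsilon+o(1)$ and $e_\lambda$ is $2\varepsilon$-Lipschitz in each variable. Hence there are $c>0$ and an interval $I_\lambda$ of length $c/\lambda$ such that, for $x_1\in I_\lambda$, we have $q\ge\frac12$ for all $x_2$ and $q\le\frac35$ for $x_2\le c/\lambda$.

For such $x_1$, the expected cost of player 2 is at most $\frac95+\varepsilon+o(1)$ on $[0,c/\lambda]$. It is at least $2-\varepsilon-o(1)$ on $[\tau,1]$, for any fixed $\tau>0$. Her Gibbs measure thus concentrates at $0$, and the leader's expected cost is at most $\frac12+\varepsilon+o(1)$ on $I_\lambda$. The length of $I_\lambda$ is only polynomially small, so the same bound holds under the leader's own Gibbs measure.

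In the limit, the softened leader does strictly better than in every pure equilibrium.

### 7.2 On the scope of the results

The same example shows that generic uniqueness requires pure strategies. Let $\bar x_1$ make the last player indifferent between the two types at $x_2=0$, and let her choose $O$ there with probability $q\in[\frac14,\frac12]$. Player 2 then strictly prefers $x_2=0$. If pure equilibria are played after all other first moves, the leader strictly prefers $\bar x_1$. An open set of three-level games thus has a continuum of randomized equilibrium outcomes.

Finally, part 1 of Theorem 2.3 is an existence statement. Its secondary terms depend on $\omega$, and we give no rate for the temperatures. When $E(u)$ is a single point, however, no knowledge of the solution is needed. By Lemma 2.1 and Proposition 3.1, vanishing random linear terms with absolutely continuous laws almost surely suffice. This covers generic games with at most four levels.
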